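# A Square Law for Anonymous Peer Prediction with Report-Dependent Spot Checks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao, Wright and Leyton-Brown showed that standard peer-prediction mechanisms, combined with random spot checks, need at least the checking rate $p_{\rm ds}$ of a mechanism that ignores peers. We determine how far this rate can be lowered when checks may depend on reports and agents remain anonymous. We study one-round mechanisms with finitely many messages, bounded rewards, and a budget of checks that must hold however the agents behave. Agents may coordinate on cheap signals that are independent of quality. Every equilibrium must have full effort and truthful reports.

For two graders per object and symmetric binary signals, with graders and trusted evaluator equally accurate, the optimal rate in a large population is exactly $p_{\rm ds}^2/2$. This assumes that cheap signals are independent across objects; without that assumption, any rate above $1-\sqrt{1-p_{\rm ds}^2}$ suffices. For every nondegenerate finite signal distribution and any fixed number $d\ge2$ of graders, the optimal rate is of order $c^2$ as the effort cost $c$ tends to zero. Finally, in the two-grader binary model, privately giving each agent one of $L\ge2$ labels changes the optimal rate to $(2+o(1))p_{\rm ds}^{L+1}$, for fixed $L$ as $p_{\rm ds}\to0$.

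## 1 Introduction

An instructor who asks students to grade one another must give them a reason to read what they grade. She can compare some of their grades with those of a teaching assistant, whose time is scarce. She can also compare the students with each other, as peer-prediction mechanisms do (Miller et al., 2005; Dasgupta and Ghosh, 2013). These comparisons are free, but students can agree without reading, for example by grading essays on their length.

Gao, Wright and Leyton-Brown (2016) asked whether peer comparisons reduce the need for trusted ones. Their benchmark is a peer-insensitive mechanism, which makes careful grading a dominant strategy by checking a fraction $p_{\rm ds}$ of the reports. For a long list of peer-prediction mechanisms, they proved that at least this fraction is needed merely to make the truthful equilibrium Pareto dominant. They singled out two assumptions for further study: that checks ignore the reports, and that agents are anonymous.

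Each assumption has been relaxed separately. Zarkoob et al. (2019) optimized report-dependent checks under dominant strategies and found savings that disappear when the two grades are equally likely. De Alfaro et al. (2016a,b) showed that constantly many checks suffice if agents are told their places in a hierarchy. This leaves open the case of an instructor who treats all students alike, reads their reports before deciding what to check, and wants no bad equilibria.

We show that her optimal checking rate is quadratic in the cost of effort. To see why, suppose that each essay has two graders and that each grader works with probability $e$. A grader's effort can be verified if her partner also works, or if the essay is checked. Checks are best spent on essays with exactly one working grader. With checking rate $p$, a worker's chance of being verified is then at most

$$e+\frac{p}{2e}.$$

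When few agents work, there are enough checks for all of them. When many work, they verify each other. The chance is smallest in between, where it equals $\sqrt{2p}$, and it has to exceed $p_{\rm ds}$. This suggests the threshold $p_{\rm ds}^2/2$.

We prove that this is the exact threshold for symmetric binary signals and cheap signals that are independent across objects. Thus a checking capacity of 10% can be cut to just over 0.5% in a large class, and no further. The lower bound covers every anonymous one-round mechanism with finitely many messages and bounded rewards, and it yields an equilibrium in which most agents do not work. The matching mechanism lets agents abstain, and it separates the grade that an agent gives from the bet that earns most of her reward. For general nondegenerate signals, the two bounds match up to a constant factor.

We then measure what anonymity costs. In the two-grader binary model, we find the optimal rate with $L$ private labels, including its leading constant as $p_{\rm ds}\to0$. We also show that every mechanism of this kind with a constant budget needs logarithmically many labels.

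## 2 Spot-Checking Mechanisms

There are $N$ objects with i.i.d. qualities. Each is assigned to $d\ge2$ agents, who are one another's *partners*. Each agent evaluates one object; Proposition 1 extends the lower bound to several.

An agent $i$ may *work*, paying $c\in(0,1)$ to observe a high-quality signal $s_i^h$ in a finite set $Q$, or she may *shirk*. Checking object $j$ reveals its trusted signal $s_j^t\in Q$. Given the qualities, these signals are independent, and each has a law that depends only on the quality of its object. All agents' signals have the same conditional law, as do all trusted signals.

We assume throughout that the distribution is *nondegenerate*. This means that every value of $s^h$ has positive probability, and that the posteriors $\pi_s=\mathrm{Law}(s^t\mid s^h=s)$ for $s\in Q$ and the prior $\pi_\bot=\mathrm{Law}(s^t)$ are all distinct.

Before deciding whether to work, agent $i$ sees a free, finite-valued *low-quality signal* $s_i^l$. These signals may have any joint law, but they are independent of the qualities and of the high-quality and trusted signals. The mechanism does not see them. We call them *local* if the groups of signals belonging to different objects are independent. A superficial feature of each essay, visible to its graders, is an example.

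**Definition 1 (anonymous mechanism).** A *mechanism* receives one message from each agent, sent simultaneously from a finite set. It then checks objects, possibly adaptively and at random, and pays each agent a reward in $[0,1]$. It has *budget* $K$, and *rate* $p=K/N$, if the expected number of checked objects is at most $K$ under every strategy profile. It is *anonymous* if it is invariant under renaming the objects and under renaming the agents of any object.

Agents maximize expected reward minus cost, and equilibrium means Bayes–Nash equilibrium. A *shirking plan* is a message, and a *working plan* is a map from $Q$ to messages. The budget measures the capacity that the instructor must have available, whether or not the agents play as she intends.

**Definition 2 (unique truthfulness).** A mechanism whose messages include a grade is *uniquely truthful* if it has an equilibrium and, in every equilibrium, every agent works and gives $s_i^h$ as her grade. Let $p^*$ be the infimum of the rates at which, for all large $N$, some anonymous mechanism is uniquely truthful for all local low-quality signals.

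**Definition 3 ($L$-label mechanism).** An *$L$-label mechanism* first draws a label in $\{1,\dots,L\}$ for each agent, independently of all signals, and tells each agent only her own. Checks and rewards may depend on all the labels. The joint law of the labels and the rules of the mechanism are invariant under the renamings in Definition 1. Define $p_L^*$ in the same way as $p^*$, so that $p_1^*=p^*$.

Our exact results concern the *symmetric model*. Here quality is uniform on $Q=\{-1,1\}$, and each high-quality or trusted signal equals the quality with the same probability, which exceeds $1/2$. Put

$$\Delta=\Pr(s^h=s^t)-\tfrac12,\qquad \gamma=c/\Delta,$$

and assume $\gamma<1$. A checked agent who is paid for agreement gains $\Delta$ by working, so $\gamma$ is the rate $p_{\rm ds}$ of Gao et al. (2016, Lemma 1). In every model we write

$$\kappa=\frac{d}{4(d-1)}.$$

Earlier mechanisms relate to this setting as follows.

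**Flat mechanisms.** Gao et al. (2016), and de Alfaro et al. (2016b) in their one-level scheme, choose checks independently of the reports. Zarkoob et al. (2019) let checks depend on reports but require dominant strategies. All three obtain rates that are linear in the (marginal) cost of effort. Das et al. (2026) optimize report-dependent audits against the worst equilibrium, in a model without costly observation or evidence from peers.

**Mechanisms that address cheap signals.** Kong and Schoenebeck (2018) assume that better-informed agents know the beliefs of less-informed ones. Yu and Zhang (2026) assume that the designer can sample the cheap signals. Goel and Faltings (2019) propagate trust outward from a few gold tasks, assuming that each agent uses one strategy across many tasks. We make none of these assumptions, but we do require cheap signals to be uninformative about quality.

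**Hierarchical mechanisms.** De Alfaro et al. (2016b) bound the information that agents must receive about their positions for their hierarchy to work. Our label bound applies to all mechanisms in Definition 3. Ranks also remove bad equilibria in enforcement (Chassang et al., 2020) and in team contracts (Halac et al., 2021). Our construction with labels uses their idea of spreading effort from rank to rank, with beliefs like those in the email game of Rubinstein (1989).

## 3 Impossibility of Subquadratic Checking Rates

An agent can *forge* a working plan by applying it to a signal that she draws herself from the marginal law of $s^h$. This is a single-agent version of the imitation argument of Gao et al. Forging is free, and it can be exposed only by a check or by a working partner.

Let $\delta=\Delta$ in the symmetric model and $\delta=1$ otherwise.

**Lemma 1.** *Suppose that the other agents ignore their low-quality signals. Fix an agent, her label if she has one, and a working plan. Let $J$ be the number of her partners who work. Forging the plan lowers her expected reward by at most*

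$$\delta\Pr(J=0\text{ and her object is checked})+\delta\Pr(J=1)+\Pr(J\ge2),$$

*where the probabilities are computed when she follows the plan.*

*Proof.* Condition on the labels, the other agents' plans, the signals of all other objects, and the mechanism's coins. These fix $J$ and are independent of the signals of her object. Her reward is now a $[0,1]$-valued function $R$ of her signal $s$, the trusted signal $t$, and the signals of her working partners. Forging replaces $s$ by an independent copy. The loss is always at most $1$.

If $J=0$, whether her object is checked depends only on $s$, because the decision is made before $t$ is read. The loss is

$$\sum_s\Pr(s)\sum_t\big(\Pr(t\mid s)-\Pr(t)\big)R(s,t).$$

The inner sum vanishes when the object is not checked, since $R(s,\cdot)$ is then constant. Otherwise it is at most the total variation distance between $\pi_s$ and $\pi_\bot$, which is at most $\delta$.

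It remains to treat $J=1$ in the symmetric model. Let $s'$ be the working partner's signal. The loss is at most the total variation distance between the law of $(s,s',t)$ and its forged version, which is $\frac12\mathbb E\,|\mathbb E[s\mid s',t]|$. The conditional expectation is zero when $s'\ne t$ and has the sign of $t$ when $s'=t$. The distance is therefore $\frac12\mathbb E[st]=\Delta$. ∎

A mechanism can destroy the equilibrium in which nobody works by offering to check anyone who volunteers. We therefore look for an equilibrium with a little effort. We cap the probability of working, find an equilibrium of the capped game, and show that the cap does not bind.

**Lemma 2.** *Consider an $L$-label mechanism of rate $p$ in which each label $a$ has probability $f_a>0$. Fix caps $e_a\in(0,1]$. There is a strategy profile that ignores low-quality signals, in which each label $a$ works with probability at most $e_a$, and for which one of the following holds. Either the profile is an equilibrium, or some label $a$ with $e_a<1$ satisfies*

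$$c<\frac{\delta p}{d f_ae_a}+\delta\Pr(J=1\mid a)+\Pr(J\ge2\mid a).\tag{1}$$

*Proof.* Let $\Sigma_a$ be the set of distributions over plans that put mass at most $e_a$ on working plans. If the others follow $\sigma\in\prod_a\Sigma_a$, the utility of a plan given label $a$ is continuous in $\sigma$ and is the same for every agent. By Kakutani's theorem, there is a $\sigma$ such that each $\sigma_a$ is optimal within $\Sigma_a$ against $\sigma$.

If $e_a=1$, or if some shirking plan is a best response for label $a$, then $\sigma_a$ is an unconstrained best response. If this holds for every label, then $\sigma$ is an equilibrium, since low-quality signals are useless when the others ignore them.

Otherwise some label $a$ works with probability exactly $e_a<1$, using working plans that are strictly better than every shirking plan. In particular, these plans are strictly better than their forgeries. An object has at most one agent who works while none of her partners do, so the budget gives

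$$dNf_ae_a\Pr(J=0\text{ and checked}\mid\text{label }a,\text{ works})\le pN.$$

Averaging Lemma 1 over the working plans of $\sigma_a$ yields (1). ∎

**Theorem 1.** *Consider any anonymous mechanism of rate $p$, for any $N$.*

*(a) If $p\le\kappa c^2$, it has an equilibrium in which each agent works with probability at most $c/(2(d-1))$.*

*(b) In the symmetric model, if*

$$p\le\kappa\gamma^2\left(1-\frac{(d-2)\gamma}{4(d-1)\Delta}\right),$$

*it has an equilibrium in which each agent works with probability at most $\gamma/(2(d-1))$. For $d=2$ the condition is $p\le\gamma^2/2$.*

*Proof.* Apply Lemma 2 with one label and cap $e$. In general, (1) implies $c<p/(de)+(d-1)e$. For $e=c/(2(d-1))$ this gives $p>\kappa c^2$, which proves (a). In the symmetric model, (1) implies

$$\gamma<\frac p{de}+(d-1)e+\binom{d-1}2\frac{e^2}{\Delta}.$$

For $e=\gamma/(2(d-1))$ this contradicts the hypothesis of (b). ∎

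Giving each agent a fixed number of objects does not evade the quadratic bound.

**Proposition 1.** *Suppose that each agent evaluates $m$ objects, may inspect them adaptively at cost $c$ each, and receives a total reward in $[0,m]$. Suppose that agents are placed in a fixed assignment, with $d$ agents per object, by a secret uniformly random permutation. Every mechanism of rate $p\le\kappa c^2/m^4$ has an equilibrium in which each agent inspects no object with probability at least $1-c/(2m^2(d-1))$.*

*Proof.* See Appendix A. ∎

## 4 Combining Peer Bets with Checks on Lone Reports

To match Theorem 1, a mechanism must learn who has worked, and it must reward agreement without rewarding collusion. We achieve both by splitting the message into a grade and a pair of bets. The grade is scored only against ground truth, for a small stake. The bets carry the large stake, but they are never used to score anyone else. Using a small stake to secure reports that then support larger incentives is an idea from Abreu and Matsushima (1992).

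**Definition 4 (fair menu).** Let $Z$ be either a partner's high-quality signal or the trusted signal. A *fair menu* for $Z$ is a finite set of bets $\phi:Q\to[0,1]$ that all have the same mean $W=\mathbb E\phi(Z)$ and that include the constant bet $W$. Its *value* is $\mathbb E\max_\phi\mathbb E[\phi(Z)\mid s^h]-W$.

Fair menus of positive value always exist. The bets $\frac12(1+\mathbb 1_A-\Pr(Z\in A))$, for $A\subseteq Q$, have positive value whenever $Z$ and $s^h$ are dependent. For the trusted signal, dependence follows from nondegeneracy. Hence $s^h$ depends on the quality $q$. For a partner's signal $s'$, it follows that

$$\Pr(s^h=s'=s)-\Pr(s^h=s)^2=\operatorname{Var}\Pr(s^h=s\mid q)>0$$

for some $s$.

Fix a peer menu of value $\Delta_h>0$, and a trusted menu of value $\Delta_t>0$ and mean $W_t$. In the symmetric model we use $\{\mathbb 1_{\{1\}},\mathbb 1_{\{-1\}},\frac12\}$ for both, so that $\Delta_h=\Delta_t=\Delta$.

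For $g\in Q\cup\{\bot\}$, let $S(g,t)=1-\frac12\|\pi_g-\mathbb 1_{\{t\}}\|_2^2\in[0,1]$ be the quadratic score. By nondegeneracy, its expectation is uniquely maximized by $g=s^h$ for a worker and by $g=\bot$ for a shirker. We call these grades *honest*.

**Definition 5 (lone-report mechanism).** The parameters are an integer $K\ge2$ and a stake $\varepsilon\in(0,1)$.

1. Each agent submits a grade $g\in Q\cup\{\bot\}$, a peer bet and a trusted bet. She *abstains* if $g=\bot$.
2. One uniformly random object $j$ is checked. Each of its agents receives $\varepsilon S(g,s_j^t)$.
3. An object is *lone* if exactly one of its agents does not abstain. If there are $X$ lone objects, a uniformly random subset of $\min(X,K-1)$ of them is *selected* and checked, independently of step 2.
4. Each agent also receives $1-\varepsilon$ times the following amount.
   - If some partner does not abstain, it is her peer bet evaluated at the grade of a uniformly random such partner.
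   - If all her partners abstain and her object is selected, it is her trusted bet evaluated at the trusted signal.
   - Otherwise it is $W_t$.

This mechanism is anonymous, pays rewards in $[0,1]$, and never checks more than $K$ objects. When everyone works and grades honestly, it checks just one.

We first show that the game reduces to a choice of effort. Given the effort choices, let $X_{-j}$ be the number of objects other than $j$ that have exactly one worker. For an agent $i$ on object $j$, define

$$G_i=\begin{cases}\Delta_h&\text{if some partner works,}\\[2pt] \Delta_t\min\Big(1,\dfrac{K-1}{X_{-j}+1}\Big)&\text{otherwise.}\end{cases}$$

**Lemma 3.** *For any low-quality signals, all grades are honest in every equilibrium. Against honest grades, agent $i$'s best utility from working minus her best utility from shirking is*

$$(1-\varepsilon)\big(\mathbb E[G_i\mid s_i^l]-c_\varepsilon\big).$$

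*The constant $c_\varepsilon$ does not depend on the strategies or the low-quality signals, and $c_\varepsilon\to c$ as $\varepsilon\to0$.*

*Proof.* See Appendix B. ∎

Agents can still use low-quality signals to correlate their effort. The next lemma shows that, whichever agents shirk, their gains from individually switching to work have a positive sum. No correlation can then keep all of them shirking. Summing incentive constraints in this way is the standard dual approach to correlated equilibria (Hart and Schmeidler, 1989).

**Lemma 4.** *Let $0<c<\min(\Delta_h,\Delta_t)$ and $\mu=(d-1)(\Delta_h-c)/d$. Suppose that*

$$\Delta_t(K-1)>\Big(\sqrt{(N+1)(\mu+c)}-\sqrt{N\mu}\Big)^2.\tag{2}$$

*Then $\sum_{i\text{ shirks}}(G_i-c)>0$ for every profile of effort choices in which someone shirks.*

*Proof.* See Appendix C. ∎

**Theorem 2.** *Let $c<\min(\Delta_h,\Delta_t)$ and*

$$p>\bar p:=\frac{(\sqrt{\mu+c}-\sqrt\mu)^2}{\Delta_t}.$$

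*For every sufficiently large $N$ and then sufficiently small $\varepsilon$, the lone-report mechanism with $K=\lfloor pN\rfloor$ is uniquely truthful for all low-quality signals, local or not. Moreover,*

$$\bar p\le\frac{\kappa c^2}{\Delta_t(\Delta_h-c)},$$

*and $\bar p=1-\sqrt{1-\gamma^2}$ in the symmetric model with $d=2$.*

*Proof.* Inequality (2) holds for large $N$. For small $\varepsilon$, the hypotheses of Lemma 4 then also hold with $c_\varepsilon$ in place of $c$. By Lemma 3, every equilibrium satisfies

$$\mathbb E\big[\mathbb 1_{i\text{ shirks}}(G_i-c_\varepsilon)\big]\le0\quad\text{for each }i.$$

Summing over $i$ and applying Lemma 4 shows that nobody shirks. Conversely, full effort with honest grades and optimal bets is an equilibrium, because $\Delta_h>c_\varepsilon$.

The bound on $\bar p$ follows from $\sqrt{\mu+c}-\sqrt\mu\le c/(2\sqrt\mu)$. In the symmetric model with $d=2$, substitute $\mu=\Delta(1-\gamma)/2$ and $\mu+c=\Delta(1+\gamma)/2$. ∎

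## 5 How Much Does Peer Prediction Help?

For two graders in the symmetric model, Theorems 1 and 2 leave a gap between $\gamma^2/2$ and $1-\sqrt{1-\gamma^2}=\gamma^2/2+O(\gamma^4)$. For local low-quality signals we can close it. Theorem 2 used only the shirkers' incentives. Once we also use the workers' incentives, no object can be selected with probability above $\gamma^2/2$ in equilibrium, up to an error that vanishes with $\varepsilon$. A slightly larger budget is therefore rarely exhausted, and so everyone prefers to work.

**Theorem 3.** *In the symmetric model with $d=2$, let*

$$K\ge\frac{\gamma^2}2N+\sqrt{\frac N{1-\gamma}}+2.$$

*For sufficiently small $\varepsilon$, the lone-report mechanism is uniquely truthful for all local low-quality signals.*

*Proof.* See Appendix D. ∎

Together, Theorems 1–3 give the square law.

**Corollary 1.**

*(a) In the symmetric model with $d=2$, $\;p^*=p_{\rm ds}^2/2$ for every $p_{\rm ds}\in(0,1)$.*

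*(b) In the symmetric model with $d$ and $\Delta$ fixed, $\;p^*=(1+O(p_{\rm ds}))\frac{d}{4(d-1)}p_{\rm ds}^2$ as $c\to0$.*

*(c) For every fixed nondegenerate signal distribution and fixed $d$, $\;p^*=\Theta(c^2)$ as $c\to0$.*

The improvement needs both report-dependent checks and reliance on other agents' behavior. Part (b) of the next proposition extends an observation of Zarkoob et al. (2019, Corollary 2) to the mechanisms of Definition 1.

**Proposition 2.** *Consider an anonymous mechanism of rate $p<p_{\rm ds}$ in the symmetric model.*

*(a) If its checks are drawn independently of the messages and signals, it has an equilibrium in which nobody works.*

*(b) No working plan is a dominant strategy.*

*Proof.* See Appendix E. ∎

## 6 How Much Does Anonymity Cost?

Labels let the mechanism spend its whole budget on a small group. Once that group works, it can verify a group about $1/\gamma$ times as large, which can verify a larger group in turn. The next theorem shows that this procedure is optimal to first order.

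**Theorem 4.** *Consider the symmetric model with $d=2$.*

*(a) For all $N$, $L$ and $\gamma\in(0,1)$, every uniquely truthful $L$-label mechanism has rate at least $\gamma^{L+1}/3^L$. Hence a budget of $K$ requires*

$$L\ge\frac{\log(\gamma N/K)}{\log(3/\gamma)}.$$

*(b) For fixed $L\ge2$, as $\gamma\to0$,*

$$p_L^*=\big(2+O(\sqrt\gamma)\big)\gamma^{L+1}.$$

*The upper bound holds for all low-quality signals, local or not.*

*Proof.* See Appendix F. ∎

## 7 Conclusions and Future Work

The negative result of Gao et al. depends on choosing checks without reading the reports. A mechanism that directs its checks to agents whom no peer can verify needs a capacity only quadratic in the cost of effort. No anonymous mechanism in our model improves on this order, and for two graders in the symmetric model the constant is exactly one half.

The lower bounds allow the designer to know the signal distribution. Our mechanism uses that knowledge to build its menus and score, so it is not universal in the sense of Gao et al., although it needs no knowledge of the low-quality signals. Its incentive for an honest grade is strict but only of order $\varepsilon/N$. Whether the same rates can be reached universally, or with a prescribed incentive margin, remains open. So do the cases of cheap signals that carry information about quality, and of mechanisms that assign graders after seeing some reports.

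## A Proof of Proposition 1

The secret permutation makes the game symmetric. Call a pure plan *working* if it inspects at least one object. Apply the fixed-point argument of Lemma 2 with cap $e=c/(2m^2(d-1))$. If the resulting profile is not an equilibrium, each agent works with probability exactly $e$ and strictly prefers her working plans to forging all her signals. Forging saves her at least $c$.

She has at most $m(d-1)$ partners, so some partner works with probability at most $m(d-1)e$. On the event that none does, couple the real and forged runs by keeping her signals and redrawing the trusted signals of her objects independently. The runs agree unless one of her objects is checked.

A checked object belongs to at most one worker who has no working partner, and there are $dN/m$ agents. Given that she works, the probability that she has no working partner and one of her objects is checked is therefore at most $mp/(de)$. Rewards lie in $[0,m]$, so

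$$c<m^2\Big((d-1)e+\frac p{de}\Big).$$

Substituting $e$ gives $p>\kappa c^2/m^4$, a contradiction. ∎

## B Proof of Lemma 3

Suppose that a worker with signal $s$ submits $g\ne s$. If $g\in Q$, changing it to $s$ leaves the lone objects and her payment in step 4 unchanged. If $g=\bot$, she can change it to $s$ and choose the constant trusted bet $W_t$, which again leaves that payment unchanged. In both cases her expected payment in step 2 strictly increases. So workers grade honestly in every best response.

It follows that the set of abstaining agents is determined by low-quality signals and private randomization. This set, together with the selection in step 3, is thus independent of all high-quality and trusted signals.

Now suppose that a shirker submits $g\in Q$. Abstaining instead changes her payment in step 4 only when all her partners abstain and her object would have been selected. On that event it replaces her trusted bet by $W_t$, which has the same conditional mean by independence. Her expected payment in step 2 strictly increases. So shirkers abstain.

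Suppose finally that the others grade honestly, and condition on their effort choices. The arguments above show that an honest grade is optimal for agent $i$ whether or not she works. If she shirks, each of her bets earns the mean of its menu. If she works, she can choose the best peer bet and the best trusted bet for her signal, and these choices do not depend on the conditioning. Working therefore raises her expected payment in step 4 by $(1-\varepsilon)G_i$.

Working also raises her expected payment in step 2 by $\varepsilon\eta/N$, where $\eta=\mathbb E[S(s^h,s^t)-S(\bot,s^t)]$. The lemma follows with $c_\varepsilon=(c-\varepsilon\eta/N)/(1-\varepsilon)$. ∎

## C Proof of Lemma 4

Let $X_0$ and $X_1$ count the objects with no worker and with exactly one worker. Put $A=\Delta_t(K-1)$ and $Y=X_1+1$.

A shirker with a working partner contributes $\Delta_h-c>0$ to the sum. Any other shirker contributes $\min(\Delta_t,A/Y)-c$. All terms are therefore positive unless $X_0\ge1$ and $A/Y\le c$, which we now assume.

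Count only the shirkers on objects with at most one worker. Since $X_0\le N+1-Y$,

$$\begin{aligned}
\frac1d\sum_{i\text{ shirks}}(G_i-c)&\ge(N+1-Y)\Big(\frac AY-c\Big)+\mu(Y-1)\\
&=\frac{(N+1)A}Y+(\mu+c)Y-A-(N+1)c-\mu\\
&\ge2\sqrt{(N+1)A(\mu+c)}-A-(N+1)c-\mu\\
&=N\mu-\Big(\sqrt{(N+1)(\mu+c)}-\sqrt A\Big)^2.
\end{aligned}$$

The quantity in the last parentheses is nonnegative because $A\le cY\le cN$. By (2), it is less than $\sqrt{N\mu}$. The sum is therefore positive. ∎

## D Proof of Theorem 3

Put $\hat\gamma=c_\varepsilon/\Delta$ and $v=1-\hat\gamma$. For small $\varepsilon$ we have $0<\hat\gamma<1$ and

$$K-1\ge N\hat\gamma^2/2+\sqrt{N/v}.\tag{3}$$

By Lemma 3, full effort with honest grades and optimal bets is an equilibrium. Now fix any equilibrium. Its grades are honest, and locality makes effort choices independent across objects.

**Each object is rarely selected.** Fix an object $j$, and let $x_k$ be the probability that it has $k$ workers. Put

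$$\alpha_j=\mathbb E\min\Big(1,\frac{K-1}{X_{-j}+1}\Big),\qquad u=\hat\gamma-\alpha_j.$$

The object is selected with probability $\alpha_jx_1$. By Lemma 3, each agent satisfies

$$\mathbb E\big[\mathbb 1_{i\text{ shirks}}(G_i-c_\varepsilon)\big]\le0\le\mathbb E\big[\mathbb 1_{i\text{ works}}(G_i-c_\varepsilon)\big].$$

Summing over the two agents of $j$ and dividing by $\Delta$ gives

$$x_1v\le2x_0u,\qquad x_1u\le2x_2v.\tag{4}$$

If $u\le0$, the first inequality forces $x_1=0$. If $u>0$, then

$$1=x_0+x_1+x_2\ge x_1\Big(\frac v{2u}+1+\frac u{2v}\Big).$$

Hence $x_1\le2e(1-e)$, where $e=u/(u+v)$. Since $u+v=1-\alpha_j$, we have $\alpha_j(1-e)=\hat\gamma-e$, and so $\alpha_jx_1\le2e(\hat\gamma-e)$. In both cases,

$$\alpha_jx_1\le\hat\gamma^2/2.$$

**The budget is rarely exhausted.** Let $X$ be the number of lone objects. Summing over objects gives $\mathbb E\min(X,K-1)\le N\hat\gamma^2/2$. Since $X$ is a sum of independent indicators, $\operatorname{Var}X\le N/4$. Therefore

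$$\min(\mathbb EX,K-1)\le\mathbb E\min(X,K-1)+\mathbb E|X-\mathbb EX|\le\frac{N\hat\gamma^2}2+\frac{\sqrt N}2.$$

By (3), the right side is less than $K-1$, so it bounds $\mathbb EX$. Using (3) again,

$$K-1-\mathbb EX\ge\sqrt{N/v}-\tfrac12\sqrt N>\tfrac12\sqrt{N/v}.$$

Chebyshev's inequality now gives $\Pr(X\ge K-1)<v$.

**Everyone works.** If $X\le K-2$, then $X_{-j}+1\le K-1$. Hence $\alpha_j>1-v=\hat\gamma$ for every $j$, that is, $u<0$. The first inequality in (4) then forces $x_0=x_1=0$. ∎

## E Proof of Proposition 2

(a) Take a Nash equilibrium of the finite game in which only shirking plans are allowed. By anonymity, each object is checked with probability at most $p$. Against this profile $J=0$, so by Lemma 1 a working plan earns at most $\Delta p<c$ more reward than its forgery. The forgery is a mixture of shirking plans. Hence no deviation to work is profitable.

(b) Suppose that a working plan is dominant, and let every agent other than $i$ forge it. Lemma 1 gives $c\le\Delta\Pr(i\text{'s object is checked})$ when $i$ follows the plan. Until that object is checked, her signal is independent of the other messages and of every trusted signal read so far. The probability is therefore the same when she also forges. When everyone forges, it is at most $p$ by anonymity. Thus $p\ge c/\Delta$, a contradiction. ∎

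## F Proof of Theorem 4

**Lower bounds.** Consider a uniquely truthful mechanism of rate $p$. We may assume $p>0$, since a mechanism of rate zero also has every positive rate. We may also discard labels of probability zero, because the bounds for fewer labels are stronger (for one label in part (b), use Theorem 1).

Put $\beta=p/2$. Let $w_{ab}=w_{ba}$ be the probability that an agent has label $a$ and her partner has label $b$, so that $f_a=\sum_bw_{ab}$. For any caps that are not all $1$, the profile in Lemma 2 cannot be an equilibrium. By (1), some label $a$ with $e_a<1$ then satisfies

$$\gamma f_a<\sum_bw_{ab}e_b+\frac\beta{e_a}.\tag{5}$$

Order the labels so that $f_1\le\dots\le f_L$. Put $F_k=f_1+\dots+f_k$ and $C_k=\sum_{a\le k<b}w_{ab}\le F_k$. We claim that for $0\le k<L$,

$$\gamma f_{k+1}<C_k+2\sqrt{\beta f_{k+1}}.\tag{6}$$

Let $\theta=\sqrt{\beta/f_{k+1}}$. The claim is immediate if $\theta\ge1$. Otherwise, give the first $k$ labels cap $1$ and the others cap $\theta$. By (5), some $a>k$ satisfies $\gamma f_a<C_k+\theta f_a+\beta/\theta$. Dividing by $f_a\ge f_{k+1}$ gives $\gamma<C_k/f_{k+1}+2\theta$, which is (6).

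For any $\tau\in(0,1)$ we have $2\sqrt{\beta f}\le\tau\gamma f+\beta/(\tau\gamma)$. So (6) implies

$$f_{k+1}\le\frac{C_k+\beta/(\tau\gamma)}{(1-\tau)\gamma}.\tag{7}$$

Taking $\tau=1/2$ gives $f_1\le4\beta/\gamma^2$ and $F_{k+1}\le(3/\gamma)F_k+4\beta/\gamma^2$. Hence

$$1=F_L\le\frac{6\beta}{\gamma^2}\Big(\frac3\gamma\Big)^{L-1}=\frac{3^Lp}{\gamma^{L+1}},$$

which proves (a).

For the lower bound in (b), let $\gamma$ be small. We first show that

$$f_2\le(1+O(\sqrt\gamma))\,\beta/\gamma^3.\tag{8}$$

We may assume $f_2>\beta/\gamma^3$. Put $\theta=\gamma^{3/2}$ and $e=\gamma-2\theta$. Give label $1$ cap $e$ and every other label cap $\theta$. For $a\ge2$ we have $\beta/\theta<\theta f_a$, so the right side of (5) is less than $(e+2\theta)f_a=\gamma f_a$. Thus (5) must hold for $a=1$:

$$\gamma(w_{11}+C_1)<ew_{11}+\theta C_1+\beta/e.$$

It follows that $C_1<\beta/e^2=(1+O(\sqrt\gamma))\beta/\gamma^2$. Now (7) with $\tau=\sqrt\gamma$ gives (8).

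Since $f_1\le4\beta/\gamma^2$, the bound (8) also holds for $F_2$. Applying (7) with $\tau=\sqrt\gamma$ and $C_k\le F_k$ gives, by induction,

$$F_k\le(1+O(\sqrt\gamma))\,\beta/\gamma^{k+1}\qquad(2\le k\le L).$$

Since $F_L=1$, we obtain $p=2\beta\ge(2-O(\sqrt\gamma))\gamma^{L+1}$.

**Upper bound.** Let $\gamma<1/5$ and $r=\lceil1/\gamma\rceil-2$, so that $r\ge4$ and $1/(r+1)>\gamma$. Put $M=\lceil N/r^{L-1}\rceil$. Assign labels uniformly at random subject to the following counts:

- $M$ *seed* objects have labels $(1,1)$;
- $2Mr^{k-1}$ objects have labels $\{k,k+1\}$, for each $k=1,\dots,L-1$;
- all remaining objects have labels $(L,L)$.

This is possible for large $N$, because $1+2(r^{L-1}-1)/(r-1)<r^{L-1}$.

An agent with label $1$ is on a seed object with probability $1/2$. An agent with label $k\ge2$ has a partner with label $k-1$ with probability at least $1/(r+1)$. For $k=L$, this holds because there are at most $N\le Mr^{L-1}$ objects labeled $(L,L)$.

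Run the lone-report mechanism, but let only seed objects count as lone in step 3. The proof of Lemma 3 is unchanged if we include each agent's label in her free information. The quantity $G_i$ changes in two ways: $X_{-j}$ counts only seed objects, and $G_i=0$ on a non-seed object when her partner shirks.

Choose the least $K$ for which (2) holds with $M$ objects and cost $2c$. Then

$$K/M\to1-\sqrt{1-4\gamma^2}\quad\text{as }N\to\infty.$$

Choose $\varepsilon$ small enough that the hypotheses of Lemma 4 still hold with cost $2c_\varepsilon$, and that $c_\varepsilon<\Delta/(r+1)$.

Fix an equilibrium. An agent's choice on receiving label $1$ depends only on her low-quality signal and private randomization, which are independent of the labels. Hence

$$\Pr(i\text{ has label }1\text{ and shirks})=2\Pr(i\text{ is on a seed object and shirks}).$$

Since $G_i\ge0$, the equilibrium conditions give

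$$0\ge\mathbb E\sum_{\substack{i\text{ has label }1\\ i\text{ shirks}}}(G_i-c_\varepsilon)\ge\mathbb E\sum_{\substack{i\text{ on a seed object}\\ i\text{ shirks}}}(G_i-2c_\varepsilon).$$

By Lemma 4 applied to the seed objects, the last sum is positive whenever it is nonempty. So nobody shirks on a seed object, and hence no agent with label $1$ shirks.

If every agent with label $k-1$ works, an agent with label $k$ has conditional expectation of $G_i$ at least $\Delta/(r+1)>c_\varepsilon$, so she works too. By induction, everyone works, and grades are honest by Lemma 3. Such an equilibrium exists because $\Delta>c_\varepsilon$. The limiting rate is

$$\frac{1-\sqrt{1-4\gamma^2}}{r^{L-1}}=(2+O(\gamma))\,\gamma^{L+1}.\qquad∎$$
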